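# Nested Sparse Regression Codes with a Single Matched Filter: Capacity and the Limit of Stable Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkataramanan and Tatikonda divided the sections of a sparse regression code into subsections in order to cancel interference known to the transmitter. We ask whether the same bins can cancel the interference that the sections cause to one another, so that the receiver need only pick the most correlated column in each section. We consider the Gaussian channel, with or without known interference. The design matrix is i.i.d. Gaussian, the number and size of its sections grow, and the section error rate is required to vanish.

For equal subsections we find the exact rate region of this receiver over all encoders, up to its boundary. The region reaches capacity. We then find the exact rate threshold for stable (overlap-concentrated) encoders. With equal subsections it is below 2 nats at every signal-to-noise ratio. With $\kappa$ subsection sizes it is below $2\kappa$ nats, and on a fixed channel the smallest gap to capacity is of order $\kappa^{-2}$. A stable encoder using $n^{2+o(1)}$ operations attains every rate below the threshold.

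## I. Introduction

A codeword of a sparse regression code (SPARC) is a sum of columns of a Gaussian matrix, one from each of $L$ sections [1]. The simplest receiver correlates the channel output with every column and keeps the largest value in each section. Each section then sees the others as noise. With power $P$ and noise variance $N$, the rate is limited to
$$R_0=\frac{P}{2(P+N)},$$
which is less than half a nat, while the capacity is $C=\frac12\log(1+P/N)$. The efficient decoders that reach $C$ remove the interference iteratively, with the help of power allocation or spatial coupling [2]–[5].

Venkataramanan and Tatikonda [6] introduced *nested* SPARCs, in which a message fixes only a subsection of each section. Their encoder uses the remaining freedom against an external interference, as in Costa's scheme [7], and their decoder searches the whole codebook (see also [8, Ch. 9]). But the encoder also knows the interference between the sections. This suggests two questions.

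1. What rates can a nested SPARC deliver to a receiver that correlates once and cancels nothing?
2. Which of these rates can be reached without an exhaustive search at the encoder?

Section II defines the codes. Section III reduces decoding to a condition on the transmitted vector.

Section IV answers the first question for the codebook of [6], with a converse that covers all encoders. The largest rate is $C$. In the absence of external interference, it is approached by sending essentially the *longest* codeword in the bin, rescaled to power $P$.

For a fixed number of layers with exponentially large codebooks, moving cancellation to the transmitter is a classical idea from broadcast coding [9], [10]. Closer to our receiver is the scheme of Liu and Viswanath [11], who bin a single set of orthogonal pulses and attain the dirty-paper capacity per unit cost. Here the number of layers grows, the section size may grow arbitrarily slowly, and the signal-to-noise ratio is arbitrary.

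Section V answers the second question for *stable* encoders. Stability is a weak form of the overlap concentration of Huang and Sellke [12], a standard model for gradient and message-passing methods run for a bounded number of steps. The threshold is an explicit integral that depends on the permitted subsection sizes. It shows that the equal subsections of [6], which cost nothing under exhaustive search, hold stable encoders below 2 nats. This is a bound for a class of algorithms, not for all polynomial-time encoders.

Huang, Sellke and Sun [13] describe the empirical laws of projections of Gaussian vectors that Lipschitz algorithms can produce. Our converse borrows the idea of revealing the matrix gradually and bounding what each increment of the output can do, as in [12]–[14]. In our problem the number of columns per dimension diverges, and a vanishing fraction of them decides the outcome, so we give a direct proof.

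*Notation*: Logarithms are natural. Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. Lipschitz constants of functions of matrices refer to the Frobenius norm. "W.h.p." means with probability tending to one as $n\to\infty$. Channel vectors are divided by $\sqrt n$, so that squared norms are powers.

## II. Nested Sparse Regression Codes

The channel is
$$\mathbf Y=\mathbf X+\mathbf S+\mathbf Z,\qquad \|\mathbf X\|^2\le P,\qquad \mathbf Z\sim\mathcal N(0,\tfrac Nn\mathbf I_n),$$
with $P,N>0$. The state $\mathbf S$ is known only to the encoder, and $\|\mathbf S\|\to\sigma\ge0$. We write $\mathbf T=\mathbf X+\mathbf S$. Let $\hat{\mathbf s}$ be the unit vector along $\mathbf S$ (any fixed unit vector if $\mathbf S=0$), and let $\mathbf U_\perp$ denote the part of a vector $\mathbf U$ orthogonal to $\hat{\mathbf s}$.

The design matrix $\mathbf A$ is $n\times ML$ with i.i.d. $\mathcal N(0,1)$ entries. Its columns $\mathbf A_j$ form $L$ sections of $M$ columns each.

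**Definition 1 (Nested SPARC).** Let $\Theta\subset[0,1)$ be finite and nonempty. In a nested SPARC with exponents in $\Theta$, section $\ell$ is divided into subsections of $M'_\ell=M^{\theta_\ell^2+o(1)}$ columns, where $\theta_\ell\in\Theta$ and the $o(1)$ is uniform in $\ell$. As $n\to\infty$ we require $M,L\to\infty$ and
$$\frac{L\log M}{n}\to R_1\in(0,\infty),\qquad \frac1n\sum_\ell\log M'_\ell\to R_2 .$$
A message selects one subsection $J_\ell$ in each section, and $J=\bigcup_\ell J_\ell$ is its *bin*. The rate is $R=R_1-R_2$.

The codebook of [6] has *equal subsections*, $M'_\ell=M'$. Throughout, we put $m=\sqrt{2\log M}$, so that
$$Lm^2\sim2R_1n,\qquad m^2\sum_\ell(1-\theta_\ell^2)\sim2Rn. \tag{1}$$
Note also that $L=o(n)$, $n=o(ML)$ and $\log(ML)=o(n)$.

*Encoder*: Any measurable function of $\mathbf A$, $\mathbf S$ and the message whose value $\mathbf X$ satisfies the power constraint.

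*Matched-filter Decoder*: In each section, find the column that maximizes $\langle\mathbf A_j,\mathbf Y\rangle$ and output its subsection. This is the only decoder we use. It needs no knowledge of $P$, $N$ or $\sigma$.

An encoder is *reliable* if the expected fraction of wrongly decoded sections tends to zero, the expectation being over $\mathbf A$ and $\mathbf Z$. As usual for SPARCs, the remaining errors can be left to an outer code [1].

All results hold for every deterministic sequence of messages and states with $\|\mathbf S\|\to\sigma$. By conditioning, they also hold for the i.i.d. Gaussian state of [6], [7]. Both thresholds will be expressed through
$$\mathcal D=\{(a,b):a,b\ge0,\ (a-\sigma)^2+b^2\le P\},\qquad V=a^2+b^2+N .$$

## III. The Matched-Filter Decoder

We use two standard results on Gaussian processes.

**Fact 1** [15]. If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\lambda^2$ and $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\lambda^2/2}$ for all $t$. Hence the mean of the maximum of $k$ such functions exceeds the largest of their means by at most $\lambda\sqrt{2\log k}$.

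**Fact 2** (Sudakov–Fernique [16]). If two continuous Gaussian processes $F,F'$ on a compact set have the same mean function and $\mathbb E(F_s-F_t)^2\le\mathbb E(F'_s-F'_t)^2$ for all $s,t$, then $\mathbb E\sup F\le\mathbb E\sup F'$.

The following form of the Chevet–Gordon bound says that choosing a direction can move the vector of correlations by only about $\sqrt n$.

**Lemma 1.** Let $\mathbf H\in\mathbb R^{n\times k}$ and $\mathbf g\in\mathbb R^k$ be standard Gaussian, and let $\mathcal K\subset\mathbb R^k$ be nonempty, compact and convex. Then $\sup_{\|\mathbf v\|\le1}\operatorname{dist}(\mathbf H^{\mathsf T}\mathbf v,\mathcal K)$ is 1-Lipschitz in $\mathbf H$, and its mean is at most $\sqrt n+\mathbb E\operatorname{dist}(\mathbf g,\mathcal K)$.

*Proof:* The Lipschitz property is immediate. By convexity we may take $\|\mathbf v\|=1$. If $h$ is the support function of $\mathcal K$, then $\operatorname{dist}(\mathbf y,\mathcal K)=\sup_{\|\mathbf u\|\le1}[\langle\mathbf u,\mathbf y\rangle-h(\mathbf u)]$. Compare $\langle\mathbf v,\mathbf H\mathbf u\rangle-h(\mathbf u)$ with $\langle\mathbf v,\mathbf g'\rangle+\langle\mathbf u,\mathbf g\rangle-h(\mathbf u)$, where $\mathbf g'\in\mathbb R^n$ is an independent standard Gaussian vector. Fact 2 applies because
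$$\|\mathbf v\mathbf u^{\mathsf T}-\mathbf v'\mathbf u'^{\mathsf T}\|_F^2=\|\mathbf u-\mathbf u'\|^2+\langle\mathbf u,\mathbf u'\rangle\|\mathbf v-\mathbf v'\|^2.\qquad\blacksquare$$

When $\mathcal K$ is a box we use the bound $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Taking $\mathcal K=\{0\}$ gives $\|\mathbf A\|_{\rm op}\le2\sqrt{ML}$ w.h.p.

Define
$$V_n=\|\mathbf T\|^2+N,\qquad \zeta_\ell=\frac1m\max_{j\in J_\ell}\langle\mathbf A_j,\mathbf T\rangle .$$
The next lemma shows that decoding is governed by the sign of $\zeta_\ell-\sqrt{V_n}$. An encoder can neither suppress the competing columns nor count on help from the noise.

**Lemma 2.** Fix $\eta>0$.

(a) For any encoder, the expected number of correctly decoded sections with $\zeta_\ell\le\sqrt{V_n}-\eta$ is $o(L)$.

(b) If the encoder uses only the columns in $J$, the expected number of wrongly decoded sections with $\zeta_\ell\ge\sqrt{V_n}+\eta$ is $o(L)$.

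*Proof:* We have $\|\mathbf Y\|^2-V_n\to0$ in probability. Given $\mathbf A$, we can write $\langle\mathbf A_j,\mathbf Z\rangle=\sqrt{N_j}\,g_j$, with $g_j$ standard normal and $N_j=N\|\mathbf A_j\|^2/n$. Since $\log(ML)=o(n)$, w.h.p. $\max_jN_j\le N+o(1)$.

For (b), the columns outside $J$ are independent of $\mathbf Y$. The probability that one of them in section $\ell$ has correlation above $m\|\mathbf Y\|$ is at most $M\,\mathbb P(g>m)\le1/m$. The column attaining $\zeta_\ell$ is chosen independently of $\mathbf Z$, so its correlation with $\mathbf Y$ is $m\zeta_\ell+O_P(1)$. This proves (b).

For (a), fix a small $\delta>0$. We first show that w.h.p., for every unit vector $\mathbf v$, all but $\delta L$ sections have a column outside $J$ with $\langle\mathbf A_j,\mathbf v\rangle\ge(1-\delta)m$.

For fixed $\mathbf v$, a column exceeds $(1-\delta)m+1$ with probability $M^{-(1-\delta)^2+o(1)}$. A section has at least $M/2$ columns outside $J$, so they all fail to do so with probability at most $\exp(-M^\delta)$. At least $\delta L/2$ sections fail with probability at most $2^L\exp(-\delta LM^\delta/2)$. This survives a union bound over a $(1/M)$-net of the sphere, which has at most $(3M)^n=e^{O(L\log^2M)}$ points. Passing to the nearest net point changes $\mathbf A^{\mathsf T}\mathbf v$ by a vector of squared norm at most $4L/M$. Thus at most $4L/M$ correlations change by more than 1, and the claim follows.

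Apart from these $\delta L$ sections, correct decoding therefore requires some $j\in J_\ell$ with
$$\langle\mathbf A_j,\mathbf T\rangle+\sqrt{N_j}\,g_j\ge(1-2\delta)m\sqrt{V_n}. \tag{2}$$
Consider the convex set
$$\mathcal K=\Big\{\mathbf t\in\mathbb R^J:\sum_je^{(1-\delta)t_j^2/2}\le2|J|/\sqrt\delta\Big\}.$$
By Markov's inequality its Gaussian measure is at least $1/2$, so Fact 1 gives $\mathbb E\operatorname{dist}(\mathbf g,\mathcal K)=O(1)$. By Lemma 1, w.h.p.
$$\langle\mathbf A_j,\mathbf T\rangle=\|\mathbf T\|(t_j+f_j)\quad(j\in J),\qquad\mathbf t\in\mathcal K,\quad\|\mathbf f\|\le2\sqrt n .$$

Condition on such an $\mathbf A$. Only $O(L)$ columns have $|f_j|>\delta m$. If one of them lies in a section with $\zeta_\ell\le\sqrt{V_n}-\eta$, then for small $\delta$, (2) requires $\sqrt{N_j}g_j\ge\eta m/2$. This has probability $o(1)$.

For a column with $|f_j|\le\delta m$, (2) and Cauchy–Schwarz give $t_j^2+g_j^2\ge(1-4\delta)^2m^2$. By Markov's inequality, the expected number of such columns is at most
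$$\sum_j\delta^{-1/2}e^{(1-\delta)t_j^2/2}M^{-(1-\delta)(1-4\delta)^2}\le\frac{2|J|}{\delta}M^{-(1-\delta)(1-4\delta)^2}.$$
This is $o(L)$ for small $\delta$, because $\max\Theta<1$. The expectation in (a) is thus at most $\delta L+o(L)$, and $\delta$ is arbitrary. $\blacksquare$

## IV. Nested SPARC with Unrestricted Encoding

We first describe the idea for $\mathbf S=0$. Let $\beta$ denote a choice of one column from each $J_\ell$. Let $\mathbf A_\beta$ be the $n\times L$ matrix of these columns, and let $\mathbf U_\beta=\mathbf A_\beta\mathbf 1/\sqrt L$ be the codeword.

Suppose that $\|\mathbf U_\beta\|^2=\lambda n$ with $\lambda>1$. The chosen columns are then positively correlated, so their interference is constructive. After rescaling to power $P$, their average correlation with $\mathbf X$ is $\sqrt{\lambda Pn/L}$. Lemma 2 suggests that decoding succeeds if $R_1<\lambda R_0$.

A codeword is this long with probability about $e^{-n\varphi(\lambda)}$, where
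$$\varphi(\lambda)=\tfrac12(\lambda-1-\log\lambda).$$
So the bin should have rate $\varphi(\lambda)$. The net rate $\lambda R_0-\varphi(\lambda)$ is largest at $\lambda=1+P/N$, where it equals $C$.

With a state, the encoder can also spend part of $R_2$ on aligning the codeword with $\hat{\mathbf s}$. Define
$$\mathcal E=\{(u,w):w>0,\ \tfrac12u^2+\varphi(w^2)\le R_2\},$$
$$\Gamma(a,b)=\max_{(u,w)\in\mathcal E}(au+bw),\qquad F(R_2)=\max_{(a,b)\in\mathcal D}\frac{\Gamma(a,b)^2}{2V}.$$

**Theorem 1.** Consider any nested SPARC with equal subsections and rates $0\le R_2<R_1$, used with the matched-filter decoder. If $R_1<F(R_2)$, there is a reliable encoder. If $R_1>F(R_2)$, there is none.

**Corollary 1.** For every $\sigma\ge0$, nested SPARCs with equal subsections and the matched-filter decoder achieve every rate below $C$. The maximum of $F(R_2)-R_2$ is $C$, and it is attained only at
$$R_1^*=F(R_2^*)=\frac{P}{2N}\Big(1+\frac{\sigma^2}{P+N}\Big),\qquad R_2^*=R_1^*-C.$$

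*Proof:* Maximizing $F(R_2)-R_2$ amounts to maximizing
$$\frac{(au+bw)^2}{2V}-\frac{u^2}2-\varphi(w^2).$$
The unique optimal $u$ is $abw/(b^2+N)$, which leaves $b^2w^2/(2(b^2+N))-\varphi(w^2)$. The unique optimal $w^2$ is then $1+b^2/N$, which leaves $\frac12\log(1+b^2/N)$. On $\mathcal D$ this equals $C$ only at $(a,b)=(\sigma,\sqrt P)$. Substitution gives $R_1^*$. For $0<R<C$, apply Theorem 1 with rates $(R_2^*+R,\,R_2^*)$. $\blacksquare$

The proof of the theorem rests on two matching estimates.

**Lemma 3.** Assume equal subsections, and fix $\delta>0$.

(a) W.h.p., for all $\beta$ and all $\mathbf t\in\mathbb R^n$,
$$\|\mathbf A_\beta^{\mathsf T}\mathbf t\|\le\sqrt n\,\big(\Gamma(|\langle\mathbf t,\hat{\mathbf s}\rangle|,\|\mathbf t_\perp\|)+\delta\|\mathbf t\|\big).$$

(b) For fixed $a,b\ge0$, w.h.p.
$$\max_\beta\big[a\langle\mathbf U_\beta,\hat{\mathbf s}\rangle+b\|(\mathbf U_\beta)_\perp\|\big]\ge\sqrt n\,(\Gamma(a,b)-\delta). \tag{3}$$

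*Proof:* For fixed $\beta$ and a unit vector $\mathbf c\in\mathbb R^L$, the vector $\mathbf U=\mathbf A_\beta\mathbf c$ is standard Gaussian. By Cramér's theorem, $(\langle\mathbf U,\hat{\mathbf s}\rangle,\|\mathbf U_\perp\|)/\sqrt n$ obeys a large deviation principle with good rate function $u^2/2+\varphi(w^2)$. It is therefore at distance at least $\delta$ from $\mathcal E$ with probability at most $e^{-n(R_2+\delta')}$, for some $\delta'>0$ and all large $n$.

Take a union bound over the $e^{n(R_2+o(1))}$ choices of $\beta$ and over a $\delta$-net of vectors $\mathbf c$, of size $(3/\delta)^L=e^{o(n)}$. This bounds every $\langle\mathbf A_\beta\mathbf c,\mathbf t\rangle$ by the right side of (a). The norm $\|\mathbf A_\beta^{\mathsf T}\mathbf t\|$ is at most $(1-\delta)^{-1}$ times the maximum over the net. Reducing $\delta$ gives (a).

For (b) we combine a truncated second moment with concentration, a device due to Frieze [17]. Let $(u,w)\in\mathcal E$ attain $\Gamma(a,b)$, and take $\hat{\mathbf s}$ as the first coordinate vector. Define a law $Q$ on $n\times L$ matrices with independent rows. The first row has i.i.d. $\mathcal N(u\sqrt{n/L},1)$ entries, and the others are $\mathcal N(0,\mathbf I+(w^2-1)\mathbf 1\mathbf 1^{\mathsf T}/L)$.

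For $I\subset\{1,\dots,L\}$, let $\Lambda_I$ be the density of the $Q$-marginal of the columns in $I$ with respect to the standard Gaussian law. Write $\Lambda$ for the full density. Put $\alpha=|I|/L$ and $\lambda_\alpha=1+\alpha(w^2-1)$. Under $Q$, the variable $\log\Lambda_I$ is distributed as
$$\tfrac12n\alpha u^2+u\sqrt{n\alpha}\,g+\tfrac12(\lambda_\alpha-1)\chi^2_{n-1}-\tfrac12(n-1)\log\lambda_\alpha .$$
Since $\varphi$ is convex and $\varphi(1)=0$, its mean is at most
$$n\alpha\big(u^2/2+\varphi(w^2)\big)\le|I|\log M'+o(n).$$
It exceeds its mean by $\delta n$ with probability $e^{-\Omega(n)}$, uniformly in $I$.

Let $\mathcal G$ be the set of matrices with two properties: $\Lambda_I\le M'^{|I|}e^{2\delta n}$ for every $I$, and the bracket in (3) is at least $\sqrt n(\Gamma-\delta)$. Under $Q$ the codeword has first coordinate $\mathcal N(u\sqrt n,1)$ and other coordinates i.i.d. $\mathcal N(0,w^2)$. As $2^L=e^{o(n)}$, we get $Q(\mathcal G)\to1$.

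Now set $\Xi=M'^{-L}\sum_\beta\Lambda(\mathbf A_\beta)1_{\mathcal G}(\mathbf A_\beta)$, so that $\mathbb E\Xi\to1$. If $\beta$ and $\beta'$ agree exactly on $I$, then $\mathbb E[\Lambda(\mathbf A_{\beta'})\mid\mathbf A_\beta]=\Lambda_I(\mathbf A_\beta)$. Given $\beta$ and $I$, there are at most $M'^{L-|I|}$ such $\beta'$. Hence $\mathbb E\Xi^2\le2^Le^{2\delta n}$, and (3) holds with probability at least $e^{-3\delta n}$ for large $n$.

The left side of (3) is $\sqrt{a^2+b^2}$-Lipschitz in $\mathbf A$. By Fact 1, its mean is at least $\sqrt n\,(\Gamma-\delta-\sqrt{6\delta(a^2+b^2)})$ and its variance is bounded. Reducing $\delta$ gives (b). $\blacksquare$

*Proof of Theorem 1*:

Let $R_1<F(R_2)$. Choose $(a,b)$ in the interior of $\mathcal D$ with $\Gamma:=\Gamma(a,b)>\sqrt{2R_1V}$.

*Encoder*: Find the $\beta$ that attains the maximum in (3). Send $\mathbf X=\mathbf T-\mathbf S$, where
$$\mathbf T=a\hat{\mathbf s}+b\,(\mathbf U_\beta)_\perp/\|(\mathbf U_\beta)_\perp\| .$$
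Then $V_n=V$, and $\|\mathbf X\|^2=(a-\|\mathbf S\|)^2+b^2\le P$ for large $n$. If $\mathbf S=0$ and $R_2=R_2^*$, the boundary point $(a,b)=(0,\sqrt P)$ can be used. This is the longest-codeword rule, with one coordinate discarded.

*Error Analysis*: Let $\boldsymbol\xi=\mathbf A_\beta^{\mathsf T}\mathbf T$. The two parts of Lemma 3 give, w.h.p.,
$$\|\boldsymbol\xi\|\le\sqrt n(\Gamma+o(1)),\qquad\langle\boldsymbol\xi,\mathbf 1/\sqrt L\rangle=\langle\mathbf U_\beta,\mathbf T\rangle\ge\sqrt n(\Gamma-o(1)).$$
Together these imply $\|\boldsymbol\xi-\Gamma\sqrt{n/L}\,\mathbf 1\|^2=o(n)$, so the gain is shared evenly among the sections. By (1), all but $o(L)$ sections have $\zeta_\ell\ge\Gamma/\sqrt{2R_1}-o(1)$. This exceeds $\sqrt V$ by a constant, and Lemma 2(b) gives reliability.

*Converse*: Take a reliable encoder and a small $\eta>0$. By Lemma 2(a), w.h.p. all but $o(L)$ sections have $\zeta_\ell>\sqrt{V_n}-\eta$. If $\beta$ lists the columns attaining the $\zeta_\ell$, then
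$$\|\mathbf A_\beta^{\mathsf T}\mathbf T\|^2\ge(2R_1-o(1))\,n\,(\sqrt{V_n}-\eta)^2 .$$
The power constraint places $(|\langle\mathbf T,\hat{\mathbf s}\rangle|,\|\mathbf T_\perp\|)$ within $o(1)$ of $\mathcal D$. Lemma 3(a) therefore bounds the left side by $(2F(R_2)V_n+o(1))n$. Letting $\eta\to0$ gives $R_1\le F(R_2)$. $\blacksquare$

## V. Nested SPARC with Stable Encoding

A search over the bin can be avoided by building $\mathbf T$ in orthogonal steps, each serving a new group of sections. Suppose the current vector has squared norm $q$. The best of $M^{\theta^2}$ new columns already has correlation about $\theta\sqrt q\,m$ with it. The next step must supply the missing $(\sqrt V-\theta\sqrt q)m$.

A step of squared norm $dq$ can supply a total squared correlation of $n\,dq$. Each section served carries $(1-\theta^2)m^2/2$ nats. This leads to
$$R_{\rm st}(\Theta)=\max_{(a,b)\in\mathcal D}\ \frac12\int_{a^2}^{a^2+b^2}\max_{\theta\in\Theta}\frac{1-\theta^2}{(\sqrt V-\theta\sqrt q)^2}\,dq. \tag{4}$$
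The procedure combines greedy column selection, as in SPARC compression [18], [19], with orthogonal increments, as in spin-glass optimization [20]. We will show that no stable encoder improves on it.

**Definition 2 (Stable encoder).** For $p\in[0,1]$ let $\mathbf A^{(p)}=p\mathbf A+\sqrt{1-p^2}\,\mathbf A'$, where $\mathbf A'$ is an independent copy of $\mathbf A$. An encoder is *stable* if, with the message and state held fixed,
$$\sup_{p\in[0,1]}\operatorname{Var}\big\langle\mathbf X(\mathbf A),\mathbf X(\mathbf A^{(p)})\big\rangle\to0 .$$

No rate of convergence is required. An encoder that is $o(1)$-Lipschitz on a set of probability $1-o(1)$ is stable. To see this, extend it by Kirszbraun's theorem, project onto the power ball, and apply Fact 1. The dimension-free Lipschitz algorithms of [12] have constant $O(n^{-1/2})$ in our scaling.

**Theorem 2.** Let $\Theta\subset[0,1)$ be finite and nonempty, and use the matched-filter decoder.

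(a) Let $R<R_{\rm st}(\Theta)$, and let $M\to\infty$ through powers of two with $M=n^{o(1)}$. There is a nested SPARC with exponents in $\Theta$ and rate at least $R$ that has a reliable stable encoder. Encoding and decoding take $O(nML)=n^{2+o(1)}$ real operations.

(b) Every nested SPARC with exponents in $\Theta$ that has a reliable stable encoder has rate at most $R_{\rm st}(\Theta)$. Here $M$ is restricted only by Definition 1.

**Corollary 2.** For all $P,N,\sigma$,
$$R_{\rm st}(\Theta)<\min\{C,\,2|\Theta|\},$$
and the constant 2 cannot be reduced. Moreover, there is $c=c(P/N)>0$ such that for every integer $\kappa\ge1$,
$$\frac c{\kappa^2}\le C-\sup_{|\Theta|\le\kappa}R_{\rm st}(\Theta)\le\frac{C(C+\log2)^2}{4\kappa^2}.$$

*Proof:* Substitute $q=V\tanh^2t$, and let $\varrho(t)$ be the distance from $t$ to the set $\operatorname{artanh}\Theta$. The expression maximized in (4) becomes
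$$\int_{t_0}^{t_1}\frac{\tanh t}{\cosh^2\varrho(t)}\,dt=\frac12\log\Big(1+\frac{b^2}N\Big)-\int_{t_0}^{t_1}\tanh t\,\tanh^2\varrho(t)\,dt, \tag{5}$$
where $t_0,t_1$ correspond to $q=a^2$ and $q=a^2+b^2$. The right side is less than $C$. The left side is less than $2|\Theta|$, since $\int_{\mathbb R}\cosh^{-2}t\,dt=2$.

For $\sigma=a=0$ and $b^2/N=P/N\to\infty$, the interval tends to $[0,\infty)$. Points far from each other and from 0 then contribute nearly 2 each.

For the upper bound on the gap, take $(a,b)=(\sigma,\sqrt P)$. Then
$$t_1-t_0=C+\log\frac{1+\tanh t_1}{1+\tanh t_0}\le C+\log2.$$
Equally spaced points give $\varrho\le(C+\log2)/(2\kappa)$, and $\int_{t_0}^{t_1}\tanh t\,dt=C$.

For the lower bound, put $C'=\frac12\log(1+P/(2N))$. If $b^2\le P/2$, the gap is at least $C-C'$. Otherwise $t_1-t_0\ge C'$. On at least half of $[t_1-C'/2,\,t_1]$ we then have both $t\ge C'/2$ and $\varrho\ge C'/(8\kappa)$, and (5) gives the claim. $\blacksquare$

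For example, let $\sigma=0$ and $P/N=15$. Without bins the matched filter supports $0.68$ bits. With equal subsections, stable encoders reach about $1.62$ bits, and unrestricted encoders reach the capacity of $2$ bits.

*Proof of Theorem 2(a)*:

Choose $(a,b)$ in the interior of $\mathcal D$, points $a^2=q_0<\dots<q_K=a^2+b^2$, exponents $\vartheta_k\in\Theta$ and $\eta>0$ such that
$$r_k:=\frac{q_k-q_{k-1}}{2(\sqrt V-\vartheta_k\sqrt{q_{k-1}}+2\eta)^2}\quad\text{satisfy}\quad\sum_k(1-\vartheta_k^2)r_k>R.$$
This is possible by approximating (4) with Riemann sums. Group $k$ has $L_k=\lfloor nr_k/\log M\rfloor$ sections, with subsections of size $2^{\lfloor\vartheta_k^2\log_2M\rfloor}$.

*Encoder*: Start with $\mathbf v_0=\hat{\mathbf s}$ and $\mathbf T_0=a\mathbf v_0$. At stage $k$, for each section $\ell$ of group $k$ and each $j\in J_\ell$, compute
$$g_j=\frac{\langle\mathbf A_j,\mathbf T_{k-1}\rangle}{\sqrt{q_{k-1}}},\qquad\mu_j=\frac{\exp(M^4g_j)}{\sum_{i\in J_\ell}\exp(M^4g_i)}.$$
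With $\boldsymbol\Pi_k=\mathbf I-\sum_{i<k}\mathbf v_i\mathbf v_i^{\mathsf T}$, set
$$\mathbf D_k=\boldsymbol\Pi_k\sum_j\mu_j\mathbf A_j,\qquad\mathbf v_k=\frac{\mathbf D_k}{\|\mathbf D_k\|},\qquad\mathbf T_k=\mathbf T_{k-1}+\sqrt{q_k-q_{k-1}}\,\mathbf v_k .$$
Send $\mathbf X=\mathbf T_K-\mathbf S$. The $\mathbf v_k$ are orthonormal, so $V_n=V$ and the power constraint holds for large $n$. Each column is used at most twice.

*Error Analysis*: Condition on the groups before $k$. The $g_j$ are i.i.d. standard normal. They are independent of the vectors $\boldsymbol\Pi_k\mathbf A_j$, which are independent standard Gaussians in dimension $n-k$.

Let $j$ maximize $g_j$ in a section of group $k$. Then $g_j=(\vartheta_k+o_P(1))m$. Two values in the section are within $M^{-3}$ of each other with probability at most $1/M$, so $\mu_j\to1$ in probability.

Given the weights $\boldsymbol\mu$ of the group, the vector $\mathbf D_k/\|\boldsymbol\mu\|$ is standard Gaussian in the range of $\boldsymbol\Pi_k$. Also, $\boldsymbol\Pi_k\mathbf A_j-\mu_j\mathbf D_k/\|\boldsymbol\mu\|^2$ is independent of $\mathbf D_k$, with covariance at most $\mathbf I$. Since $\|\boldsymbol\mu\|^2\le L_k$,
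$$\langle\mathbf A_j,\mathbf v_k\rangle=\mu_j\frac{\|\mathbf D_k\|}{\|\boldsymbol\mu\|^2}+O_P(1)\ge(1-o_P(1))\sqrt{\frac n{L_k}}=(1-o_P(1))\frac m{\sqrt{2r_k}} .$$
For $i>k$, given the groups before $i$, the vector $\mathbf v_i$ is uniform on the unit sphere of a subspace of dimension $n-i$. Hence $\langle\mathbf A_j,\mathbf v_i\rangle=O_P(1)$. Adding the contributions gives $\zeta_\ell\ge\sqrt V+2\eta-o_P(1)$, and Lemma 2(b) applies.

*Stability*: Since $\|\boldsymbol\mu\|^2\ge L_k/M$, w.h.p. $\|\mathbf D_k\|\ge\frac12\sqrt{nL_k/M}$ for all $k$, and $\|\mathbf A\|_{\rm op}\le2\sqrt{ML}$. Take two such matrices at distance $\epsilon$, and let $\epsilon_k$ be the largest change in $\mathbf v_0,\dots,\mathbf v_k$.

At stage $k$ the vector $(g_j)$ changes by $O(\epsilon+\sqrt{ML}\,\epsilon_{k-1})$, and $\boldsymbol\mu$ changes by at most $M^4$ times as much. Thus $\mathbf D_k$ changes by $O(M^5(\sqrt L\,\epsilon+L\epsilon_{k-1}))$, which gives $\epsilon_k=O(M^6(\epsilon/\sqrt n+\epsilon_{k-1}))$. The Lipschitz constant on this set is $O(M^{6K}/\sqrt n)=o(1)$. $\blacksquare$

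*Proof of Theorem 2(b)*:

We reveal $\mathbf A$ gradually and mark a column when its correlation first exceeds what selection alone provides. All further gain must be paid for, and an increment $dq$ of the squared norm provides a budget of only $n\,dq$.

Pass to a subsequence along which $\|\mathbb E\mathbf T\|^2\to a^2$ and $\mathbb E\|\mathbf T\|^2\to a^2+b^2$, with $a,b\ge0$. Since
$$P\ge\mathbb E\|\mathbf X\|^2=\|\mathbb E\mathbf T-\mathbf S\|^2+\mathbb E\|\mathbf T\|^2-\|\mathbb E\mathbf T\|^2,$$
we have $(a,b)\in\mathcal D$. Fix $\eta>0$ with $6\eta<\sqrt V-\sqrt{a^2+b^2}$, and a constant $B\ge1$ with $\|\mathbf T\|^2\le B$. Fix an integer $K$ with $B(1+P)/K<\eta^2/4$.

*Step 1: Revealing the matrix.* Let $\mathbf W(p)$, $0\le p\le1$, be a matrix of independent standard Brownian motions with $\mathbf W(1)=\mathbf A$. Let $\mathcal F(p)$ be its filtration. Put $\mathbf X(p)=\mathbb E[\mathbf X\mid\mathcal F(p)]$ and $\mathbf T(p)=\mathbf S+\mathbf X(p)$.

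Two independent continuations from time $p$ give a pair of matrices distributed as in Definition 2. Write the two outputs as $\mathbf X(p)+\boldsymbol\xi$ and $\mathbf X(p)+\boldsymbol\xi'$. Their inner product is the sum of three uncorrelated terms: $\|\mathbf X(p)\|^2$, $\langle\mathbf X(p),\boldsymbol\xi+\boldsymbol\xi'\rangle$ and $\langle\boldsymbol\xi,\boldsymbol\xi'\rangle$. Stability therefore gives, uniformly in $p$,
$$\mathbb E\|\operatorname{Cov}(\mathbf T\mid\mathcal F(p))\|_F^2\to0,\qquad\operatorname{Var}\|\mathbf T(p)\|^2\to0. \tag{6}$$
For the second limit we also use $\operatorname{Var}\langle\mathbf S,\mathbf X(p)\rangle\le\operatorname{Var}\langle\mathbf S,\mathbf X\rangle\to0$, which follows from the first limit at $p=0$.

The function $p+\mathbb E\|\mathbf T(p)\|^2$ is continuous and strictly increasing, with total increase at most $1+P$. Choose $0=p_0<\dots<p_K=1$ so that its increments are equal. Write $\mathbf W_k,\mathbf T_k,\mathcal F_k$ for the values at $p_k$, and set
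$$\pi_k=p_k-p_{k-1},\qquad\mathbf G_k=\mathbf W_k-\mathbf W_{k-1},\qquad\boldsymbol\Delta_k=\mathbf T_k-\mathbf T_{k-1}.$$
Along a further subsequence, $\|\mathbf T_k\|^2$ converges in probability to a constant $q_k$, with $q_0=a^2$ and $q_K=a^2+b^2$. In particular $V_n\to V$. Both $\pi_k$ and $h_k:=q_k-q_{k-1}$ are at most $(1+P)/K$.

Take $d$ copies of $\boldsymbol\Delta_k$, conditionally independent given $\mathcal F_{k-1}$, with $d$ fixed. Their Gram matrix tends to $h_k\mathbf I_d$ in probability. Indeed,
$$\operatorname{Cov}(\boldsymbol\Delta_k\mid\mathcal F_{k-1})\preceq\operatorname{Cov}(\mathbf T\mid\mathcal F_{k-1}),$$
so by (6) the off-diagonal entries and $\langle\mathbf T_{k-1},\boldsymbol\Delta_k\rangle$ tend to zero. For the diagonal, use $\|\boldsymbol\Delta_k\|^2=\|\mathbf T_k\|^2-\|\mathbf T_{k-1}\|^2-2\langle\mathbf T_{k-1},\boldsymbol\Delta_k\rangle$.

*Step 2: Marking columns.* From now on, $\mathbf W_k$ and $\mathbf G_k$ are restricted to the columns in $J$. Let $\rho_{j,k}=\langle\mathbf W_{k,j},\mathbf T_k\rangle$, so that $\rho_{j,0}=0$ and $\rho_{j,K}=\langle\mathbf A_j,\mathbf T\rangle$. Call $j\in J_\ell$ *high* at stage $k$ if
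$$\rho_{j,k}>(\theta_\ell\sqrt{q_k}+\eta)m.$$

Choose $\delta>0$ with $2\delta\sqrt B<\eta$. For $k\ge1$, apply Lemma 1 to $\mathbf W_k/\sqrt{p_k}$ and the centered box with half-widths $(\theta_\ell+\delta)m$. The mean squared distance of $\mathbf g$ from this box is at most $\sum_\ell M'_\ell M^{-(\theta_\ell+\delta)^2}=o(L)$. Thus w.h.p.
$$\rho_{j,k}\le\|\mathbf T_k\|\big((\theta_\ell+\delta)m+|f_j|\big),\qquad\|\mathbf f\|\le2\sqrt n .$$
W.h.p. every high column has $|f_j|>\delta m$. So the number of high columns is at most $4n/(\delta m)^2\le c_0L$, for a constant $c_0$.

At stage $k$, if at most $c_0L$ columns are high, mark those that are not yet marked. Otherwise mark none. Let $\tau_j$ be the stage at which $j$ is marked, with $\tau_j=\infty$ if it never is. Each $\tau_j$ is a stopping time, and at most $Kc_0L$ columns are ever marked. W.h.p. each $\tau_j$ is the first stage at which $j$ is high.

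*Step 3: The cost of raising a marked column.* Let $\mathbf H_k=[\mathbf W_{k-1}/\sqrt{p_{k-1}},\ \mathbf G_k/\sqrt{\pi_k}]$, a standard Gaussian matrix. Let $\alpha_{j,k},\alpha'_{j,k}$ be the two entries of $\mathbf H_k^{\mathsf T}\boldsymbol\Delta_k$ that belong to column $j$. For $k=1$, omit the first block and put $\alpha_{j,1}=0$. Then
$$\rho_{j,k}-\rho_{j,k-1}=\sqrt{p_{k-1}}\,\alpha_{j,k}+\sqrt{\pi_k}\,\alpha'_{j,k}+\gamma_{j,k},\qquad\gamma_{j,k}=\langle\mathbf G_{k,j},\mathbf T_{k-1}\rangle. \tag{7}$$

Define
$$\bar\alpha_{j,k}=\begin{cases}0,&k<\tau_j,\\ \operatorname{sign}(\alpha_{j,k})\,(|\alpha_{j,k}|-\eta m)_+,&k=\tau_j,\\ \alpha_{j,k},&k>\tau_j,\end{cases}$$
and define $\bar\alpha'_{j,k}$ in the same way. The *gain* and the *cost* are
$$y_{j,k}=\sum_{i\le k}\big(\sqrt{p_{i-1}}\,\bar\alpha_{j,i}+\sqrt{\pi_i}\,\bar\alpha'_{j,i}\big),\qquad c_{j,k}=\bar\alpha_{j,k}^2+\bar\alpha_{j,k}'^{\,2}.$$
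Since $p_k=p_{k-1}+\pi_k$, Cauchy–Schwarz gives $y_{j,k}^2/p_k\le c_{j,k}$ at $k=\tau_j$. For $k>\tau_j$ it gives
$$\frac{y_{j,k}^2}{p_k}\le\frac{y_{j,k-1}^2}{p_{k-1}}+\frac{2y_{j,k-1}\alpha_{j,k}}{\sqrt{p_{k-1}}}+c_{j,k}.$$
The middle term has conditional mean zero given $\mathcal F_{k-1}$. Hence, for $1\le i\le K$,
$$\mathbb E[y_{j,K}^2;\,\tau_j=i]\le\sum_{k\ge i}\mathbb E[c_{j,k};\,\tau_j=i]. \tag{8}$$

*Step 4: The budget.* We claim that for each $k$,
$$\mathbb E\sum_jc_{j,k}\le n(h_k+o(1)). \tag{9}$$
For $I\subset J$ with $|I|\le Kc_0L$, let $\mathcal K_I$ be the centered box with half-width 0 in the coordinates belonging to $I$ and half-width $2m$ in the others. There are $e^{O(L\log M)}=e^{O(n)}$ such sets, and
$$\mathbb E\operatorname{dist}(\mathbf g,\mathcal K_I)^2\le2|I|+2LM^{-3}=o(n).$$

Take $d$ independent continuations from time $p_{k-1}$, indexed by $\nu$. Their matrices $\mathbf H_k^\nu$ share the first block and have independent second blocks. Define
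$$\Phi_I=\sup\Big(\frac1d\sum_{\nu=1}^d\operatorname{dist}\big((\mathbf H_k^\nu)^{\mathsf T}\mathbf v_\nu,\mathcal K_I\big)^2\Big)^{1/2},$$
where the supremum is over tuples $(\mathbf v_\nu)$ whose Gram matrix has operator norm at most 1.

For such a tuple, $\sum_\nu\|\mathbf E^{\mathsf T}\mathbf v_\nu\|^2\le\|\mathbf E\|_F^2$ for every matrix $\mathbf E$. So $\Phi_I$ is $d^{-1/2}$-Lipschitz in the independent Gaussian blocks. Lemma 1 and Fact 1 give $\mathbb E\Phi_I^2\le(1+o(1))n$, uniformly in $I$. Another use of Fact 1 gives
$$\mathbb E\max_I\Phi_I^2\le n\big(1+c_1/\sqrt d+o(1)\big)^2, \tag{10}$$
where $c_1$ does not depend on $d$.

Choose $\omega>0$ with $h_k<\omega^2<\eta^2/4$. Let $I$ be the set of columns marked before stage $k$, which is common to all the continuations. Since $2\omega m\le\eta m$, the definition of the costs gives
$$\sum_jc_{j,k}^\nu\le\omega^2\operatorname{dist}\big((\mathbf H_k^\nu)^{\mathsf T}\boldsymbol\Delta_k^\nu/\omega,\ \mathcal K_I\big)^2 .$$
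By Step 1, the tuple $(\boldsymbol\Delta_k^\nu/\omega)$ is admissible w.h.p. In that case $d^{-1}\sum_\nu\sum_jc^\nu_{j,k}\le\omega^2\max_I\Phi_I^2$.

To handle the exceptional event, take $I$ to be all columns marked up to and including stage $k$. This shows that we always have
$$\sum_jc_{j,k}\le4B\max_I\sup_{\|\mathbf v\|\le1}\operatorname{dist}(\mathbf H_k^{\mathsf T}\mathbf v,\mathcal K_I)^2 .$$
The right side has second moment $O(n^2)$, by (10) with $d=1$ and Fact 1. The exceptional event therefore contributes $o(n)$ to the mean. All continuations have the same law, so letting $n\to\infty$, then $d\to\infty$ and $\omega^2\downarrow h_k$, proves (9).

*Step 5: Counting the decoded sections.* Given $\mathcal F_{k-1}$, the variable $\gamma_{j,k}$ is centered Gaussian with variance at most $B\pi_k\le\eta^2/4$. The expected number of columns with some $|\gamma_{j,k}|>\eta m$ is thus at most $2KLM^{-3}$. By orthogonality of martingale increments,
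$$\mathbb E\sum_j\Big(\sum_{k>\tau_j}\gamma_{j,k}\Big)^2\le BKc_0L .$$
So the expected number of columns with $|\sum_{k>\tau_j}\gamma_{j,k}|>\eta m$ is $O(L/m^2)$. Both kinds of exceptional columns number $o(L)$.

By reliability and Lemma 2(a), w.h.p. all but $o(L)$ sections contain a non-exceptional $j\in J_\ell$ with $\rho_{j,K}\ge(\sqrt V-\eta)m$. Such a column is high at stage $K$. Hence $\tau_j\le K$, and the column is not high at stage $\tau_j-1$.

Sum (7) from $\tau_j$ to $K$. The $\gamma$ terms contribute at most $2\eta m$, and the thresholding at stage $\tau_j$ removes at most $2\eta m$. Therefore
$$y_{j,K}\ge\big(\sqrt V-\theta_\ell\sqrt{q_{\tau_j-1}}-6\eta\big)m .$$
It follows that $(1-\theta_\ell^2)m^2\le\psi(q_{\tau_j-1})\,y_{j,K}^2$, where
$$\psi(q)=\max_{\theta\in\Theta}\frac{1-\theta^2}{(\sqrt V-\theta\sqrt q-6\eta)^2}$$
is nondecreasing on $[q_0,q_K]$. Sum over sections and use (1), (8) and (9) in turn:
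$$\begin{aligned}(2R-o(1))\,n&\le\sum_j\sum_{i=1}^K\psi(q_{i-1})\,\mathbb E[y_{j,K}^2;\,\tau_j=i]\\&\le\sum_{k=1}^K\psi(q_{k-1})\,\mathbb E\sum_jc_{j,k}\ \le\ n\int_{q_0}^{q_K}\psi(q)\,dq+o(n).\end{aligned}$$
Letting $\eta\to0$ gives $R\le R_{\rm st}(\Theta)$. $\blacksquare$

## VI. Conclusion

The bins of a nested SPARC can take over all the interference cancellation that is normally done by the decoder. A single matched filter then achieves the capacity of the Gaussian and dirty-paper channels with vanishing section error rate. Equal subsections suffice if the encoder searches the bin. A stable encoder gains less than 2 nats per subsection size, so it needs a graded family of sizes to approach capacity.

The results are asymptotic, and we make no claim about performance at practical block lengths. It remains open whether an efficient encoder outside the stable class can exceed (4). One can also ask the dual question for the Wyner–Ziv code of [6], with the single matched filter placed at the compressor.

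## References

[1] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[2] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity-achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] C. Rush, K. Hsieh, and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," arXiv:2002.07844.

[6] R. Venkataramanan and S. Tatikonda, "Sparse regression codes for multi-terminal source and channel coding," arXiv:1212.2125.

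[7] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[8] R. Venkataramanan, S. Tatikonda, and A. Barron, "Sparse regression codes," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[9] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] T. Liu and P. Viswanath, "Opportunistic orthogonal writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses," arXiv:2110.07847.

[13] B. Huang, M. Sellke, and N. Sun, "Algorithmic threshold for high-dimensional projection pursuit I: general theory," arXiv:2608.29416.

[14] "The regular algorithmic capacity of the binary perceptron," arXiv:2612.20896.

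[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[17] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[18] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[19] G. Reeves and R. Venkataramanan, "Lossy compression via sparse regression codes: Generalized construction and finite-length bounds," arXiv:2608.14494.

[20] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.*, vol. 74, 2021.
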